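# Interactive Diffusions for Global Optimization without Cooling

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that interaction among parallel diffusions can take the place of a cooling schedule. The objective is any $C^2$ function on the $d$-dimensional torus, scaled so that its Hessian has norm at most one; implied constants depend on $d$. We run $N$ gradient diffusions at temperature one and couple them through a potential that does not depend on the objective. If consecutive diffusions attract each other logarithmically, each comes within a fixed total variation distance of the Gibbs law at temperature $1/N$ in time $O(N^{d/2+6}\log N)$, whatever the energy barriers. The term $d/2$ cannot be removed for this coupling. If a suitable repulsion is added, the system reaches its equilibrium in time $O(N^{14}\log N)$, for every such objective and in every dimension. Its optimization error is then governed by the volume of the near-optimal sets, and it decays with a dimension-free exponent when the global minimizers are nondegenerate. Finally, we determine the least number of unit-temperature diffusions for which some coupling potential is $\delta$-optimal in equilibrium on all such objectives. It is asymptotic to $\frac d2\,\delta^{-1}\log(1/\delta)$.

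**Keywords** Diffusions · Simulated annealing · Parallel computing · Spectral gap

## 1 Introduction

In a continuous domain, simulated annealing follows the negative gradient of the objective while a Brownian perturbation is gradually turned off [1, 2]. Its speed is limited by energy barriers. On a multimodal landscape, the time needed to reach equilibrium at temperature $1/N$ is exponential in $N$ [3]. The temperature must therefore decrease logarithmically, and the time needed for accuracy $\delta$ is exponential in $1/\delta$.

Sun and Garcia [4] proposed to attack this limitation by letting parallel diffusions, or *threads*, exert forces on one another. In their scheme, a slow thread is repelled by the density of a fast one, with the aim of lowering the constant in the logarithmic schedule. They ended with two questions. How does the gain depend on the number of interacting threads, and is there an optimal number? Does it help to combine the repulsion with an attraction?

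In this paper, we answer these questions for objectives with bounded Hessian on the torus, and we find that the exponential cost can be removed altogether. We use finitely many threads at a constant temperature. Each thread feels the gradient of the objective at its own position, and a force that depends only on the positions of the threads. No value of the objective is ever computed, and there are no swaps, weights or restarts. There are three results, all with constants that depend on the dimension $d$.

First, *attraction removes the energy barriers*. If $N$ threads are held close together, they behave like one thread at temperature $1/N$. We join them in a chain by a logarithmic potential, which keeps them together but still lets them cross a barrier one at a time, like liquid in a siphon. The chain equilibrates in time $N^{d/2+O(1)}$ (Theorem 3.1). A stiff chain with quadratic springs needs exponential time on a double well (Proposition 3.1).

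Second, *repulsion removes the factor $N^{d/2}$*. This factor is the entropy lost when the chain splits into two pieces, each of which must sit at the bottom of a well. We add a many-body repulsion that compensates for this loss. Our main result, Theorem 5.1, bounds the relaxation time of the resulting system by a polynomial whose degree does not depend on $d$. It requires no assumption on critical points, barriers or the number of wells. A difficult landscape affects only the accuracy of the equilibrium, through the volume of its near-optimal sets (Corollary 5.1).

Third, among all coupling potentials at unit temperature, the *optimal number of threads* for worst-case equilibrium accuracy $\delta$ is asymptotic to $\frac d2\delta^{-1}\log(1/\delta)$. The logarithmic chain attains it (Theorem 6.1).

Several other interactions are known to help. Repulsion can shorten exit times [5], and so can a coupling through the soft minimum of the objective values [6]; these results lower the constant in an exponential law. Density-dependent noise permits polynomial schedules in the mean-field limit, under a functional inequality that is proved in [7] in dimension one. Attractive couplings appear in replicated annealing [8, 9] and, in the form of a chain, in path-integral annealing [10].

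Polynomial bounds are known for methods that *evaluate* the objective. These include tempering [11], sequential Monte Carlo [12] and annealed importance sampling [13], under nondegeneracy assumptions on the landscape. They also include value-dependent noise [14], selection among independent runs [15] and optimistic partitioning [16]. Several of these have much smaller exponents than ours. To our knowledge, no polynomial bound on general landscapes was available for finitely many gradient diffusions with constant noise and a coupling potential independent of the objective.

Our proofs borrow several ideas. We use canonical paths [17], and the left-to-right replacement in Theorem 3.1 is the cut-width argument of [18]. The length of a piece of the chain acts as the inverse temperature does in simulated tempering [19]. Our repulsive potential has the form of a product partition model [20], and our measure of difficulty is a version of the near-optimality dimension used in [16].

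Section 2 defines the two systems. Section 3 treats the escape of a single thread and the attractive chain. Section 4 describes the equilibrium when repulsion is present, and Sect. 5 proves the main theorem. Section 6 gives lower bounds for arbitrary interactions, and Sect. 7 concludes.

## 2 Framework

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $Q=[-\frac12,\frac12]^d$. For $z\in\mathbb T$, let $|z|$ be the distance to $0$. We consider the problem $\min\{U(x):x\in\mathbb T\}$ under the following standing assumption.

**Assumption 2.1** *$U\in C^2(\mathbb T)$, $\|\nabla^2U\|\le1$ everywhere in operator norm, and $\min U=0$.*

Any $H\in C^2(\mathbb T)$ with $\|\nabla^2H\|\le L$ is covered by taking $U=(H-\min H)/L$. The dynamics involve only $\nabla U$, so $\min H$ need not be known.

The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Inequalities between measures hold setwise. Put

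$$Z_n:=\int_{\mathbb T}e^{-nU(x)}dx,\qquad \pi_n(dx):=Z_n^{-1}e^{-nU(x)}dx.$$

Taylor's formula gives $U(x)\le|x-x_*|^2/2$ for a minimizer $x_*$. Applied to $U(x-\nabla U(x))\ge0$, it gives $|\nabla U|^2\le2U$. Hence

$$U+|\nabla U|\le C,\qquad U(x+v)\le2U(x)+|v|^2,\qquad Z_n\ge c\,n^{-d/2}\quad(n\ge1).\tag{1}$$

### 2.1 Interactive Diffusions

For $N\ge2$ and a smooth function $\Phi$ on $\mathbb T^N$, consider

$$dX_i(t)=-\nabla U(X_i(t))\,dt-\nabla_i\Phi(X(t))\,dt+\sqrt2\,dW_i(t),\qquad i=1,\dots,N,\tag{2}$$

where the $W_i$ are independent Brownian motions. This process is reversible with respect to the probability measure $\mu\propto\exp(-\sum_iU(x_i)-\Phi(x))\,dx$. Its *relaxation time* $\tau$, the inverse of its spectral gap, is the least constant such that

$$\operatorname{Var}_\mu f\le\tau\int|\nabla f|^2d\mu\qquad\text{for all }f\in C^1(\mathbb T^N).$$

Our potentials are built from the periodized Cauchy density

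$$K_s(z):=\gamma_d\sum_{k\in\mathbb Z^d}\frac{s}{(s^2+\|z+k\|^2)^{(d+1)/2}},$$

where $\gamma_d$ normalizes the integral to one. It is even, it satisfies $K_s*K_t=K_{s+t}$, and

$$K_s(z)\asymp\frac{s}{(s+|z|)^{d+1}},\qquad\int_{\mathbb T}|z|^2K_s(z)\,dz\le Cs\qquad(0<s\le1).\tag{3}$$

Throughout the paper, we fix parameters

$$0<r\le N^{-2},\qquad0<a\le N^{-1},$$

and write $K=K_r$. Termwise differentiation gives $|\nabla\log K|\le C/r$ and $\|\nabla^2\log K\|\le C/r^2$.

The **attractive system (A)** is (2) with

$$\Phi(x)=-\sum_{i=1}^{N-1}\log K(x_{i+1}-x_i).\tag{4}$$

Up to periodization, consecutive threads attract each other through the potential $\frac{d+1}2\log(r^2+|z|^2)$.

The **attractive–repulsive system (AR)** is (2) with

$$e^{-\Phi(x)}=\sum_{P}\ \prod_{I\in P}\Big(a\,|I|^{d/2}\prod_{i:\ i,\,i+1\in I}K(x_{i+1}-x_i)\Big).\tag{5}$$

Here $P$ runs over the partitions of $\{1,\dots,N\}$ into intervals, which we call *blocks*. Let $p_i(x)\in[0,1]$ be the fraction of the sum (5) that comes from partitions separating $i$ from $i+1$. Then

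$$-\nabla\Phi(x)=\sum_{i=1}^{N-1}\big(1-p_i(x)\big)\,\nabla_x\log K(x_{i+1}-x_i).$$

Thus each bond carries the attraction of (4), together with a repulsion of relative strength $p_i(x)$. All the $p_i$ can be computed from the bond values $K(x_{i+1}-x_i)$ in $O(N^2)$ operations, by a forward and a backward recursion over block endpoints. Neither (4) nor (5) involves $U$.

### 2.2 Preliminary Estimates

For $1\le n\le N$, define the measure

$$\lambda_n(dx):=\prod_{i=1}^ne^{-U(x_i)}\prod_{i=1}^{n-1}K(x_{i+1}-x_i)\,dx$$

on $\mathbb T^n$, and let $\Lambda_n$ be its mass. For system (A), $\mu=\lambda_N/\Lambda_N$.

**Lemma 2.1** *We have $cZ_n\le\Lambda_n\le Z_n$. Each one-thread marginal of $\lambda_n/\Lambda_n$ is within $Crn^2$ of $\pi_n$ in total variation.*

*Proof* The measure $\prod K(x_{i+1}-x_i)\,dx$ is the law of a random walk with uniform marginals. Since $e^{-\sum_jU(x_j)}\le\frac1n\sum_je^{-nU(x_j)}$, we get $\Lambda_n\le Z_n$.

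Condition the walk on $x_i=u$. For $j\ne i$, the displacement $x_j-u$ has the even density $K_{|j-i|r}$. By Taylor's formula and (3), $E\,U(x_j)\le U(u)+Cnr$. By Jensen's inequality, the $i$th marginal of $\lambda_n$ has density at least $e^{-Crn^2}e^{-nU(u)}$. Thus $\Lambda_n\ge cZ_n$, and the normalized marginal is at least $e^{-Crn^2}\pi_n$. □

**Lemma 2.2** *For system (AR), every initial condition and every $t\ge1$,*

$$\|\operatorname{Law}X(t)-\mu\|_{TV}\le(ar)^{-CN}e^{-(t-1)/\tau}.$$

*The same holds for system (A), with $a$ replaced by $1$.*

*Proof* The drift in (2) has norm at most $C\sqrt N/r$. On $[0,r^2]$, its Girsanov density with respect to the driftless process therefore has second moment at most $e^{CN}$. At time $r^2$, the driftless process has density at most $(C/r)^{dN}$. Since $cr\le K\le Cr^{-d}$, the density of $\mu$ is at least $(ar)^{CN}$.

By the Cauchy–Schwarz inequality, the semigroup of (2) satisfies $\|P_{r^2}g\|_\infty\le(ar)^{-CN}\|g\|_{L^2(\mu)}$. Apply this to $g=P_{t-r^2}f-\int f\,d\mu$ with $|f|\le1$, and use $\|g\|_{L^2(\mu)}\le e^{-(t-r^2)/\tau}$. □

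## 3 Local Escape Problem

In this section, we show that a single thread can move between its neighbors at a cost of order $1/r$. We then use this to move the whole attractive chain.

### 3.1 Escape of a Single Thread

Let $E_if$ denote the conditional expectation of $f$ under $\mu$, given all coordinates except the $i$th.

**Lemma 3.1** *For both systems, every $i$ and every $f\in C^1(\mathbb T^N)$,*

$$\int(f-E_if)^2d\mu\le\frac Cr\int|\nabla_if|^2d\mu.$$

*Proof* Let $x,y$ be the positions of the neighbors of thread $i$, and write $K^x(u)=K(u-x)$. Since $e^{-U}\asymp1$, the conditional density of $x_i$ is comparable to

$$\alpha_0+\alpha_1K^x+\alpha_2K^y+\alpha_3K^xK^y,\tag{6}$$

where the coefficients are nonnegative and do not depend on $x_i$. For an end thread, $\alpha_2=\alpha_3=0$.

In (5), merging a block $\{i\}$ with an adjacent block does not decrease the product of the factors $a|I|^{d/2}$. Hence $\alpha_0\le\alpha_1$, whichever neighbor is called $x$. In system (A), $\alpha_0=0$. Exchanging $x$ and $y$ if necessary, we may therefore assume that $\alpha_0,\alpha_2\le\alpha_1$.

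Let $V$ be uniform on $Q$. For $g\in C^1(\mathbb T)$, $z\in\{x,y\}$ and $r\le s\le1$, put

$$m_z(s):=E\,g(z+sV),\qquad e_z(s):=E|\nabla g(z+sV)|^2.$$

Call a weight $w$ on $\mathbb T$ *good* if

$$\int(g-m_x(r))^2w\le\frac Cr\int|\nabla g|^2w\qquad\text{for all }g.$$

Nonnegative mixtures of good weights are good, and so are weights comparable to good ones. It suffices to show that (6) is good.

For $r\le t\le1$, let $\omega_t$ be the probability measure with density $rs^{-2}$ on $[r,t]$ and an atom of mass $r/t$ at $t$. Let $k_{z,t}$ be the density of $z+sV$ when $s$ has law $\omega_t$. For $v\in tQ$ and $\rho=\max(r,2\|v\|_\infty)$,

$$k_{z,t}(z+v)=\int_\rho^trs^{-d-2}ds+rt^{-d-1}\asymp r\rho^{-d-1}.$$

By (3), this means that

$$k_{z,t}\asymp K^z\,\mathbf 1_{z+tQ}.\tag{7}$$

Put $\mathcal E_z=\int|\nabla g|^2k_{z,t}=\int e_z\,d\omega_t$. The Poincaré inequality on a cube gives $\operatorname{Var}g(z+sV)\le e_z(s)$. Also $|m_z'|^2\le\frac d4e_z$. Hence, for $s,s'\in[r,t]$,

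$$(m_z(s)-m_z(s'))^2\le\frac d4\int_r^te_z\le\frac{d}{4r}\mathcal E_z,\qquad e_z(t)\le\frac1r\mathcal E_z.\tag{8}$$

Taking $t=1$ shows that $K^x$ is good. Since $m_x(1)$ is the mean of $g$ over $\mathbb T$, the weight $1+K^x$ is good as well.

Now let $t\ge D:=\min(1,\,r+4|x-y|)$. The cubes $x+tQ$ and $y+tQ$ share at least a fraction $(3/4)^d$ of their volume. Thus $(m_x(t)-m_y(t))^2\le C(e_x(t)+e_y(t))$. Together with (8), this shows that $k_{x,t}+k_{y,t}$ is good. In particular, $K^x+K^y$ is good. Since $\alpha_0,\alpha_2\le\alpha_1$, the sum of the first three terms of (6) is comparable to the good weight

$$\alpha_0(1+K^x)+\alpha_1K^x+\alpha_2(K^x+K^y).$$

It remains to treat $K^xK^y$. If $|u-x|\le|u-y|$, then $r+|u-y|\asymp D+|u-y|\asymp D+|u-x|$. By (3) and symmetry, for all $u$,

$$K^x(u)K^y(u)\asymp\frac rD\big[K^x(u)K_D(u-x)+K^y(u)K_D(u-y)\big].$$

By (7), with $D$ in place of $r$ and $t=1$, we have $K_D\asymp\int t^{-d}\mathbf 1_{tQ}\,\omega'(dt)$ for a probability measure $\omega'$ on $[D,1]$. Therefore

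$$K^xK^y\asymp\frac rD\int t^{-d}(k_{x,t}+k_{y,t})\,\omega'(dt),$$

which is good. □

We shall use the lemma in the following form. Suppose that $\xi,\xi'$ are random configurations, defined on an event $\Omega'$, that differ only in coordinate $i$. Suppose also that their laws on $\Omega'$ are at most $\Gamma\mu$. Since $E_if(\xi)=E_if(\xi')$,

$$E\big[(f(\xi)-f(\xi'))^2;\Omega'\big]\le4\Gamma\int(f-E_if)^2d\mu\le\frac{C\Gamma}r\int|\nabla_if|^2d\mu.\tag{9}$$

### 3.2 Escape of the Attractive Chain

**Theorem 3.1** *Under Assumption 2.1, system (A) satisfies*

$$\tau\le\frac{CN}{r^2Z_N}\le CN^{1+d/2}r^{-2}.$$

*Let $0<\varepsilon\le\frac12$ and $r=c\varepsilon N^{-2}$. Then, from any initial condition, the law of each $X_i(t)$ is within $\varepsilon$ of $\pi_N$ in total variation for all $t\ge C\varepsilon^{-2}N^{d/2+6}\log(N/\varepsilon)$.*

*Proof* Let $X,Y$ be independent with law $\mu$, and put $\xi^k=(Y_1,\dots,Y_k,X_{k+1},\dots,X_N)$. Since $U\ge0$ and $\int K=1$, the first $k$ coordinates of $Y$ have law at most $\lambda_k/\Lambda_N$. Likewise, the last $N-k$ coordinates of $X$ have law at most $\lambda_{N-k}/\Lambda_N$. As $K\ge cr$, for $0<k<N$,

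$$\operatorname{Law}\xi^k\le\frac{\lambda_k\otimes\lambda_{N-k}}{\Lambda_N^2}\le\frac{C}{rZ_N}\,\mu.$$

The last bound also holds for $k=0$ and $k=N$. The configurations $\xi^{k-1}$ and $\xi^k$ differ only in coordinate $k$. By (9),

$$2\operatorname{Var}_\mu f=E(f(\xi^N)-f(\xi^0))^2\le N\sum_{k=1}^N\frac{C}{r^2Z_N}\int|\nabla_kf|^2d\mu.$$

This proves the bound on $\tau$. The remaining assertions follow from (1) and Lemmas 2.1 and 2.2. □

### 3.3 Discussion

For system (A), the factor $N^{d/2}$ is really present. Moreover, a coupling that holds the threads together must have heavy tails if it is to relax in polynomial time. Both facts can be seen on the double well

$$U(z)=\frac1{8\pi^2}\Big(\sin^2(2\pi z^1)+\sum_{j=2}^d\sin^2(\pi z^j)\Big),\tag{10}$$

whose minimizers are $0$ and $z_*=(\frac12,0,\dots,0)$. Write $\operatorname{diam}x=\max_{i,j}|x_i-x_j|$.

**Proposition 3.1** *Let $U$ be given by (10).*

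(i) *System (A) has $\tau\ge cN^{d/2}$ for $N\ge C$.*

(ii) *Let $\Phi$ be any smooth potential invariant under a common translation of the threads. Suppose that the probability measure $\mu_0\propto e^{-\Phi}$ satisfies $\mu_0(\operatorname{diam}x\le N^{-1/2})\ge\frac12$. Then*

$$1+\tau\ge\frac{cN^{-d/2}}{\mu_0(\operatorname{diam}x\ge1/16)+e^{-cN}}.$$

*Proof* Let $F$ be the set of points at distance more than $1/8$ from both minimizers. Fix a smooth $g$ with $g(z+z_*)=-g(z)$ and $g=1$ on $\{|z|\le1/8\}$. In both cases, $f(x)=g(x_i)$ has mean zero by symmetry. Its variance is at least $1-\mu(x_i\in F)$, and $\int|\nabla f|^2d\mu\le C\mu(x_i\in F)$. Hence $1+\tau\ge c/\mu(x_i\in F)$.

(i) Let $h_n(u)$ be the expectation of $e^{-\sum_{j=1}^nU(x_j)}$ for the walk with step density $K$ and $x_0=u$. For $u\in F$, the arithmetic–geometric mean inequality gives

$$h_n(u)\le\frac1n\sum_{j=1}^n(K_{jr}*e^{-nU})(u)\le e^{-cn}+CZ_n\le Cn^{-d/2}.$$

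Here we split the convolution at distance $1/16$ from $u$ and used (3). For $i=\lceil N/2\rceil$, the density of $x_i$ on $F$ is at most $h_{i-1}h_{N-i}/\Lambda_N\le CN^{-d/2}$.

(ii) Under $\mu_0$, the point $x_1$ is uniform and independent of the differences $x_j-x_1$. The event $\{|x_1|\le N^{-1/2},\ \operatorname{diam}x\le N^{-1/2}\}$ shows that $\int e^{-\sum U(x_j)}d\mu_0\ge cN^{-d/2}$. If $x_1\in F$ and $\operatorname{diam}x<1/16$, then $\sum U(x_j)\ge cN$. These two facts give the required bound on $\mu(x_1\in F)$. □

For example, replace $K$ in (4) by a periodized Gaussian of variance at most $cN^{-2}$. Then $\mu_0(\operatorname{diam}x\ge1/16)\le Ce^{-cN}$, and by (ii) the relaxation time is exponential in $N$.

## 4 Global Asymptotic Behavior

In this section, we describe the equilibrium of system (AR). Let $\nu_0$ be the unit mass on the empty configuration, and define measures $\nu_m$ on $\mathbb T^m$, $m\le N$, by

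$$\nu_m:=\sum_{n=1}^ma\,n^{d/2}\,\lambda_n\otimes\nu_{m-n}.\tag{11}$$

Let $M_m$ be the mass of $\nu_m$. Expanding (11) gives a sum over partitions into blocks, so $\mu=\nu_N/M_N$. We may therefore draw a configuration from $\mu$ together with a partition. Given the partition, the blocks are independent, and a block of length $n$ has law $\lambda_n/\Lambda_n$.

Put $b_n=a\,n^{d/2}\Lambda_n$. By Lemma 2.1 and (1), $b_n\asymp a\,n^{d/2}Z_n$ and $b_n\ge ca$. Moreover,

$$M_m=\sum_{n=1}^mb_nM_{m-n},\qquad\nu_k\otimes\nu_m\le\nu_{k+m},\qquad M_j\le\frac CaM_k\quad(j\le k).\tag{12}$$

The second relation is obtained by keeping only the partitions with a cut after $k$. The third follows from $M_jM_{k-j}\le M_k$ and $M_{k-j}\ge ca$.

The landscape enters our bounds only through the quantities

$$B_n:=\max_{1\le j\le n}j^{d/2}Z_j,\qquad G(\delta):=\sup_{h\ge\delta}h^{-d/2}\operatorname{vol}\{U\le h\}.$$

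The second measures the $h$-optimal set in units of a ball of radius $\sqrt h$. For $\delta\le1$, we have $c\le G(\delta)\le\delta^{-d/2}$. If the global minimizers are nondegenerate, then $G$ is bounded, whatever the rest of the landscape looks like. From $Z_j=\int_0^\infty e^{-u}\operatorname{vol}\{U\le u/j\}\,du$, we get

$$B_n\le C\,G(1/n)\le C(n\delta)^{d/2}G(\delta)\qquad(n\delta\ge1).\tag{13}$$

**Theorem 4.1** *Under Assumption 2.1, the equilibrium of system (AR) satisfies, for $2\le n<N$,*

$$\int U(x_1)\,d\mu\le C\Big(\frac{\log n}n+a\,nB_n^2+rN^2\Big).$$

*Each of its one-thread marginals is within $C(aNB_N^2+rN^2)$ of $\pi_N$ in total variation.*

*Proof* Let $\ell_1$ be the length of the first block. We claim that

$$P(\ell_1\le n)\le C\,a\,nB_n^2\qquad(1\le n<N).\tag{14}$$

Fix $j\le n$ and $1\le\ell\le N-j$. If $\ell\le j$, then $b_\ell\le aB_n$ and $b_{\ell+j}\ge ca$. If $\ell>j$, the log-convexity of $s\mapsto Z_s$ gives

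$$\frac{b_{\ell+j}}{b_\ell}\ge c\,\frac{Z_{\ell+j}}{Z_\ell}\ge c\,\frac{Z_{2j}}{Z_j}\ge\frac c{B_n}.$$

In both cases $b_{\ell+j}\ge cb_\ell/B_n$. By (12),

$$M_N\ge\sum_{\ell=1}^{N-j}b_{\ell+j}M_{N-j-\ell}\ge\frac c{B_n}M_{N-j}.$$

Thus $P(\ell_1=j)=b_jM_{N-j}/M_N\le CaB_n^2$, which proves (14).

Given $\ell_1=j$, each thread of the first block is within $CrN^2$ of $\pi_j$, by Lemma 2.1. Taking $n=N-1$ in (14) gives the second assertion. For the first, note that $\log Z_s$ is convex in $s$, vanishes at $s=0$, and has derivative $-\int U\,d\pi_s$. So for $j\ge n$,

$$\int U\,d\pi_j\le-\frac{\log Z_n}n\le C\,\frac{\log n}n.$$

Since $U\le C$, the first assertion follows from (14). □

## 5 Improved Speed of Convergence

We have seen that attraction alone leaves a factor $N^{d/2}$, and we have bounded the error introduced by the repulsion. In this section, we prove that the repulsion removes that factor on every landscape.

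The plan is to take a sample of $\mu$ apart, thread by thread, while a second sample is built in its place. Each block is first contracted around its best thread. As the block then loses threads, its position is spread out by a random translation.

### 5.1 Contracting a Block

Let $S_j$ be the random walk in $\mathbb R^d$ with $S_0=0$ and Cauchy steps of scale $r$. Its projection on $\mathbb T$ has step density $K$.

**Lemma 5.1** *There is $R=R(d)$ such that $P(\|S_j\|\le Rjr\text{ for all }j\le N)\ge(2N)^{-1/2}$.*

*Proof* We use Lévy's inequality [21, Proposition 2.3]: sums of independent symmetric random vectors satisfy $P(\max_{j\le n}\|S_j\|>u)\le2P(\|S_n\|>u)$.

For $0\le k\le\log_2N$, group together the steps with indices in $[2^k,2^{k+1})$. The sum of the $k$th group is Cauchy of scale $2^kr$. For $R$ large, all partial sums within this group therefore have norm at most $R2^{k-1}r$ with probability at least $2^{-1/2}$. These events are independent, and there are at most $1+\log_2N$ of them. On their intersection, $\|S_j\|\le R2^kr\le Rjr$ for $j$ in the $k$th group. □

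Given $x\in\mathbb T^\ell$ with $\ell\le N$, we define its *contraction* $y$ as follows. Let $p$ be the least index that minimizes $U(x_p)$, and put $y_p=x_p$. Generate $y_{p+1},\dots,y_\ell$ and $y_{p-1},\dots,y_1$ by two independent walks from $x_p$, each conditioned on the event of Lemma 5.1. Then replace $x_i$ by $y_i$, one coordinate at a time, in the order $p+1,\dots,\ell,p-1,\dots,1$.

Since $Nr\le1/N$, every $y_i$ is within $R/N$ of $x_p$. Define the translation-invariant measure

$$\kappa_n(dy):=\mathbf 1\{\operatorname{diam}y\le2R/N\}\prod_{i=1}^{n-1}K(y_{i+1}-y_i)\,dy.$$

As $|\nabla U|\le C$ and $n\le N$,

$$e^{-nU(y_n)}\kappa_n(dy)\asymp\mathbf 1\{\operatorname{diam}y\le2R/N\}\,\lambda_n(dy).\tag{15}$$

**Lemma 5.2** *Let $x$ be distributed according to the finite measure $\lambda_\ell$.*

(i) *For each $i$, on the event that coordinate $i$ is replaced, the configurations just before and just after the replacement have distributions at most $CN^3\lambda_\ell$.*

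(ii) *The distribution of $y$ is at most $CN^2e^{-\ell U(y_\ell)}\kappa_\ell(dy)$.*

*Proof* Restrict to a fixed value of $p$. Let $z$ be the configuration once the coordinates $p+1,\dots,j$ have been replaced, where $p\le j<\ell$. Put $q=j+1-p$.

To bound the density of $z$, integrate out the old values $x_{p+1},\dots,x_j$. They satisfy $U(x_k)\ge U(z_p)$, so the factors of $\lambda_\ell$ that contain them integrate to at most

$$e^{-(j-p)U(z_p)}K_{qr}(z_{j+1}-z_p).$$

For $j=p$, this expression is just the bond between $p$ and $p+1$. The new values have conditional density at most $(2N)^{1/2}\prod_{k=p}^{j-1}K(z_{k+1}-z_k)$, and they satisfy $|z_k-z_p|\le R(k-p)r$.

This constraint has two consequences. First,

$$e^{-(j-p)U(z_p)}\le C\prod_{k=p+1}^je^{-U(z_k)}.$$

Second, $r+|z_{j+1}-z_j|\le C(qr+|z_{j+1}-z_p|)$, so that, by (3),

$$K_{qr}(z_{j+1}-z_p)\le Cq\,K(z_{j+1}-z_j).$$

The other factors of $\lambda_\ell$ are unchanged. Hence $z$ has distribution at most $CN^{3/2}\lambda_\ell$. When $j=\ell$, the old bonds integrate to one, and the bound improves to $CN^{1/2}\lambda_\ell$.

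Given $z_p$, the replacements to the left of $p$ involve a disjoint set of factors, and the same estimates apply to them. So during the left sweep the distribution is at most $CN^{1/2}N^{3/2}\lambda_\ell$, and at its end it is at most $CN^{1/2}N^{1/2}\lambda_\ell$. Sum over the at most $N$ values of $p$, and use (15) for (ii). □

### 5.2 Dismantling a Configuration

Draw $X$ from $\mu$ together with its partition, and let $V$ be independent and uniform on $Q$. For $1\le n\le\ell$, put

$$s(\ell,n):=\begin{cases}n^{-1/2}&\text{if }3n\le\ell,\\0&\text{otherwise.}\end{cases}$$

We dismantle $X$ in stages $k=0,\dots,N-1$. During stage $k$, only the threads $k+1,\dots,N$ are present. Let $\ell$ be the original length of the block containing thread $k+1$, and let $n$ be the number of its threads still present.

- If $n=\ell$, contract this block as in Sect. 5.1, and call the resulting positions $y_i$.
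- If $n<\ell$, the remaining threads of the block are at $y_i+s(\ell,n+1)V$. Translate them together, at constant speed, to $y_i+s(\ell,n)V$.

After stage $k$, delete thread $k+1$. Stage $N$ consists of the empty configuration.

A *snapshot* of stage $k$ is any one of the following random elements of $\mathbb T^{N-k}$:

- the initial or the final configuration of the stage;
- the configuration just before, or just after, a given coordinate is replaced;
- the configuration after a given fraction of the translation.

Snapshots of the last two kinds are defined only on the event that the move takes place, and their laws are taken on that event.

**Lemma 5.3** *With $\Gamma=CN^2a^{-2}$, every snapshot of stage $k$ has law at most*

$$\Gamma\,\frac{M_k}{M_N}\,\nu_{N-k}.$$

*Proof* The case $k=N$ is trivial. Otherwise put $m=N-k$, and split the law according to $(\ell,n)$. The current block is preceded by $j=k+n-\ell$ threads. On this event, the original positions of the block and of all later threads have joint law

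$$\frac{M_j}{M_N}\,a\,\ell^{d/2}\,\lambda_\ell\otimes\nu_{m-n}.\tag{16}$$

The later threads have not been moved.

If $n=\ell$, then $j=k$. By Lemma 5.2, (15) and (11), these terms contribute at most $CN^3(M_k/M_N)\nu_m$ in total. This is within the claimed bound, since $a\le1/N$.

Suppose that $n<\ell$. In the snapshot, the contracted block has been translated by $sV$, where $s\in[s(\ell,n+1),s(\ell,n)]$ is determined by $(\ell,n)$. Apply Lemma 5.2(ii) to (16), integrate out the $\ell-n$ deleted threads, and use the translation invariance of $\kappa_n$. The contribution of $(\ell,n)$ is then at most

$$CN^2\,\frac{M_j}{M_N}\,a\,g(z_n)\,\kappa_n(dz)\otimes\nu_{m-n},\qquad g(u):=\ell^{d/2}E\,e^{-\ell U(u-sV)}.\tag{17}$$

We claim that

$$a\,g(u)\le Cn^{d/2}e^{-nU(u)}\big(a+\mathbf 1\{\ell\ge3n\}\,b_{\ell-2n}\big).\tag{18}$$

If $\ell<3n$, then $s=0$ and (18) is immediate. Let $\ell\ge3n$. Since $s\le n^{-1/2}$, (1) gives $nU(u)\le2nU(u-sV)+d/4$. Hence

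$$g(u)\le C\ell^{d/2}e^{-nU(u)}\,E\,e^{-(\ell-2n)U(u-sV)}.$$

If $\ell<3(n+1)$, bound the expectation by one and use $\ell\le6n$. If $\ell\ge3(n+1)$, then $(n+1)^{-1/2}\le s\le1$, so $u-sV$ has density at most $(2n)^{d/2}$ on $\mathbb T$. The expectation is then at most $(2n)^{d/2}Z_{\ell-2n}$. As $\ell\le3(\ell-2n)$, we have $a\ell^{d/2}Z_{\ell-2n}\le Cb_{\ell-2n}$. This proves (18).

Now sum over $\ell$, with $n$ fixed. Since $j+(\ell-2n)=k-n$, (12) gives

$$\sum_\ell aM_j\le CNM_k,\qquad\sum_{\ell\ge3n}b_{\ell-2n}M_j\le M_{k-n}\le\frac CaM_k.$$

The second sum is empty, and its bound is not needed, when $k<2n$. By (15), (17), (18) and $N\le1/a$, all terms with $n<\ell$ together contribute at most

$$\frac{CN^2}a\,\frac{M_k}{M_N}\sum_{n=1}^mn^{d/2}\lambda_n\otimes\nu_{m-n}=\frac{CN^2}{a^2}\,\frac{M_k}{M_N}\,\nu_m.$$

□

### 5.3 The Relaxation Time

**Theorem 5.1** *Let $N\ge2$, $0<r\le N^{-2}$ and $0<a\le N^{-1}$. For every $U$ satisfying Assumption 2.1, the relaxation time of system (AR) satisfies*

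$$\tau\le C\,N^6a^{-4}r^{-1},$$

*where $C$ depends only on $d$.*

*Proof* Let $X,Y$ be independent with law $\mu$. Dismantle $X$ from the left, as above. Independently, dismantle $Y$ from the right, by the mirror image of the same procedure. The measures $\nu_k$ are invariant under reversal of the coordinates. So, by Lemma 5.3, a snapshot of $Y$ in which the threads $1,\dots,k$ are present has law at most $\Gamma(M_{N-k}/M_N)\nu_k$.

Concatenate such a snapshot with a snapshot of stage $k$ of $X$. By independence and (12), the resulting element of $\mathbb T^N$ has law at most

$$\Gamma^2\,\frac{M_kM_{N-k}}{M_N^2}\,\nu_k\otimes\nu_{N-k}\le\Gamma^2\mu.\tag{19}$$

We join $X$ to $Y$ by a path of such concatenations. For $k=0,\dots,N$ in turn, do the following.

1. On the coordinates $1,\dots,k$, run backward the stage of $Y$ in which $k$ threads are present.
2. On the coordinates $k+1,\dots,N$, run stage $k$ of $X$ forward.
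3. If $k<N$, replace coordinate $k+1$ by the position that thread $k+1$ of $Y$ had when it was deleted.

In steps 1 and 2, the other group of coordinates rests at the initial configuration of its stage. After step 3, the first $k+1$ coordinates form the final configuration of the stage of $Y$ with $k+1$ threads. The others form the initial configuration of stage $k+1$ of $X$. Hence the steps fit together, and the path starts at $X$ and ends at $Y$.

Each dismantling uses at most $N$ replacements and $N$ translations, so the path has at most $5N$ moves. By the Cauchy–Schwarz inequality,

$$(f(X)-f(Y))^2\le5N\sum_{\text{moves}}(\Delta f)^2,$$

where $\Delta f$ is the increment of $f$ during a move.

Label a replacement by $k$, the step number and the coordinate $i$ that changes. For each $i$ there are at most $3N$ labels, and each label occurs at most once. By (9) and (19), each label contributes at most $C\Gamma^2r^{-1}\int|\nabla_if|^2d\mu$ to the expected sum.

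Translations have at most $2N$ labels. A translation moves $n$ threads by at most $n^{-1/2}\|V\|$ each, so its squared length in $\mathbb T^N$ is at most $d/4$. If $\xi(\theta)$, $0\le\theta\le1$, denotes the configuration along it, then $(\Delta f)^2\le\frac d4\int_0^1|\nabla f(\xi(\theta))|^2d\theta$. By (19), each label contributes at most $\frac d4\Gamma^2\int|\nabla f|^2d\mu$.

Altogether,

$$2\operatorname{Var}_\mu f=E(f(X)-f(Y))^2\le\frac{CN^2\Gamma^2}r\int|\nabla f|^2d\mu.$$

Since $\Gamma=CN^2a^{-2}$, the theorem follows. □

**Corollary 5.1** (Optimization) *Under Assumption 2.1, run system (AR) with $N\ge3$, $a=N^{-1}$ and $r=N^{-3}$, from any initial condition. For $t\ge CN^{14}\log N$, the law of $X(t)$ is within $1/N$ of $\mu$ in total variation, and*

$$E\,U(X_1(t))\le C\min_{2\le n<N}\Big(\frac{\log n}n+\frac{nB_n^2}N\Big).$$

*In particular, for $0<\delta\le\frac12$, we have $E\,U(X_1(t))\le\delta$ at these times whenever $N\ge C\,G(\delta)^2\delta^{-3}$.*

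*Proof* Theorem 5.1 gives $\tau\le CN^{13}$. The first two assertions follow from Lemma 2.2 and Theorem 4.1, since $B_n\ge c$.

For the last, take $n=\lceil C_1\delta^{-1}\log(1/\delta)\rceil$, with $C_1=C_1(d)$ so large that the first term contributes at most $\delta/2$. By (13), $nB_n^2\le C\delta^{-1}\log^{d+1}(1/\delta)\,G(\delta)^2\le C\delta^{-2}G(\delta)^2$. The condition on $N$ then ensures that $n<N$ and that the second term contributes at most $\delta/2$. □

Here $N$ is the only parameter. If the global minimizers are nondegenerate, the choice $n=\lceil\sqrt N\rceil$ gives an error of order $N^{-1/2}\log N$, with a constant depending on $U$.

**Corollary 5.2** (Sampling) *Under Assumption 2.1, let $B\ge\max(1,B_N)$ and $0<\varepsilon\le\frac12$. Run system (AR) with $a=c\varepsilon/(NB^2)$ and $r=c\varepsilon/N^2$, from any initial condition. Then the law of each $X_i(t)$ is within $\varepsilon$ of $\pi_N$ in total variation for all*

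$$t\ge C\,N^{13}B^8\varepsilon^{-5}\log(NB/\varepsilon).$$

*Proof* By Theorem 4.1, the marginals of $\mu$ are within $\varepsilon/2$ of $\pi_N$. By Theorem 5.1, $\tau\le CN^{12}B^8\varepsilon^{-5}$. Apply Lemma 2.2. □

### 5.4 Discussion

The interaction is strong at short range, but it hides no exponential cost of discretization. Write $\Phi=-\log\sum_Pe^{-\Phi_P}$, as in (5). Its Hessian is a weighted average of the Hessians of the $\Phi_P$, minus the covariance of their gradients. So the drift of (2) is bounded by $C\sqrt N/r$ and has Lipschitz constant at most $CN/r^2$. The same bounds hold for system (A).

Consider the interpolated Euler scheme with step $\eta\le r^2$. Its mean squared displacement within one step is at most $CN\eta$. By Girsanov's formula, as in [22], its relative entropy with respect to (2) on $[0,t]$ is at most $CtN^3r^{-4}\eta$. Discretization therefore costs only a polynomial factor, of degree independent of $d$, in $N$, $t$, $1/r$ and the inverse tolerance.

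## 6 Comparison with Other Interactions

In this section, we compare our systems with arbitrary couplings of unit-temperature gradient diffusions.

Fix a compactly supported $\varphi\in C^2(\mathbb R^d)$ with $0\le\varphi\le\varphi(0)=1$ and $\|\nabla^2\varphi\|\le\frac12$. For small $h$ and $z\in\mathbb T$, put $\varphi_{h,z}(u)=h\varphi((u-z)/\sqrt h)$. This function is supported in a ball of radius $C\sqrt h$ about $z$. It satisfies $\|\nabla^2\varphi_{h,z}\|\le\frac12$ and $|\nabla\varphi_{h,z}|^2\le Ch$.

### 6.1 The Optimal Number of Threads

Let $N_*(\delta)$ be the least $N$ for which there are a smooth $\Phi$ on $\mathbb T^N$ and a measurable output rule $\psi:\mathbb T^N\to\mathbb T$ with the following property. For every $U$ satisfying Assumption 2.1, the equilibrium of (2) satisfies $\mu(U(\psi(x))\le\delta)\ge\frac34$.

**Theorem 6.1** *For fixed $d$, as $\delta\downarrow0$,*

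$$N_*(\delta)=(1+o(1))\,\frac d{2\delta}\log\frac1\delta.$$

*System (A), with $\psi(x)=x_1$, attains this asymptotic value.*

*Proof* Fix $\eta\in(0,1)$. For $N=\lceil(\frac d2+\eta)\delta^{-1}\log(1/\delta)\rceil$, (1) gives $\pi_N(U>\delta)\le CN^{d/2}e^{-N\delta}\to0$. By Lemma 2.1, system (A) with $r=cN^{-2}$ has the required property for small $\delta$.

Conversely, suppose that $(N,\Phi,\psi)$ has the property, and put $h=(1+\eta)\delta$. Choose $J\ge c\delta^{-d/2}$ points $z_j$ such that the functions $\varphi_{h,z_j}$ have disjoint supports $D_j$. Let $\mu_0\propto e^{-\Phi}$ be normalized. For some $j$, we have $\mu_0(\psi\in D_j)\le1/J$.

The objective $U=h-\varphi_{h,z_j}$ satisfies Assumption 2.1, and $\{U\le\delta\}\subset D_j$. Since $0\le\sum_iU(x_i)\le Nh$, its equilibrium satisfies $\mu\le e^{Nh}\mu_0$. Hence $\frac34\le e^{Nh}/J$, and so

$$N\ge\frac{\frac d2\log(1/\delta)-C}{(1+\eta)\delta}.$$

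Let $\delta\downarrow0$ and then $\eta\downarrow0$. □

### 6.2 Total Work

We now allow any bounded nonanticipating drift in place of $-\nabla\Phi$ in (2), and any output that is a function of the trajectories up to time $t$. The drift, the initial condition and the output rule must not depend on $U$. The *total work* is $Nt$.

**Proposition 6.1** *Let $U_0$ satisfy Assumption 2.1, with $\|\nabla^2U_0\|\le\frac12$ and $v:=\delta^{-d/2}\operatorname{vol}\{U_0\le\delta\}\ge C$. Suppose that the output is $\delta$-optimal with probability at least $\frac34$ for every $U\in C^2(\mathbb T)$ with $\|\nabla^2U\|\le1$ and $\sup|U-U_0|\le3\delta$. Then $Nt\ge cv/\delta$.*

*Proof* Since $v\le\delta^{-d/2}$, the hypothesis forces $\delta$ to be small. A maximal $C\sqrt\delta$-separated subset of $\{U_0\le\delta\}$ gives $J\ge cv\ge4$ points $z_j$ for which the functions $\varphi_j=\varphi_{3\delta,z_j}$ have disjoint supports $D_j$. The objective $U_j=U_0-\varphi_j$ has minimum at most $-2\delta$ and is nonnegative outside $D_j$. Its $\delta$-optimal points therefore lie in $D_j$.

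Let $P_j$ be the law of the trajectories under $U_j$. By Girsanov's formula,

$$\sum_{j=1}^J\mathrm{KL}(P_0\,\|\,P_j)=\frac14E_0\int_0^t\sum_{i,j}|\nabla\varphi_j(X_i(s))|^2ds\le C\delta Nt.$$

By Pinsker's and Jensen's inequalities,

$$\frac34\le\frac1J\sum_{j=1}^JP_j(\text{output}\in D_j)\le\frac1J+\Big(\frac{C\delta Nt}J\Big)^{1/2}.$$

Hence $Nt\ge cJ/\delta$. □

Taking $U_0=0$ shows that every such interaction needs work $c\delta^{-d/2-1}$ in the worst case. By Theorems 3.1 and 6.1, system (A) needs at most $\delta^{-d/2-7}$, up to logarithmic factors. Its worst-case exponent is thus optimal up to an additive constant that does not depend on $d$. The proposition also shows that some dependence on the volume of the near-optimal sets, as in Corollary 5.1, is unavoidable.

## 7 Conclusions

For objectives with bounded Hessian on a torus of fixed dimension, forces between threads can replace cooling. A logarithmic attraction among $N$ threads divides the effective temperature by $N$ at polynomial cost, and it uses asymptotically the fewest threads that any coupling potential allows. An added repulsion makes the degree of the relaxation time independent of the landscape and of the dimension. The combination of attraction and repulsion suggested by Sun and Garcia thus gives an exponential gain over annealing.

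We have not tracked the dependence of the constants on $d$. Our exponents are large, and we make no claim about practical performance. It would be interesting to find the best exponents and to treat coercive objectives on $\mathbb R^d$. Finally, the attraction (4) is a pair interaction, whereas the repulsion in (5) is not. We do not know whether a bound like that of Theorem 5.1 can be achieved with pair forces alone.
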